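# A sum-of-squares proof of the equivalence between quantum neural networks and perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum neural networks (QNNs) with one readout qubit have the same classifying power as perceptrons acting on a tensor square of the input. Mingard *et al.* established this equivalence and used it to show that amplitude-encoded QNNs cannot express parity on three or more bits. Here we give short, elementary proofs of both results. For the equivalence, we solve for the two readout probabilities and complete the square. This gives both directions at once, together with the exact range of QNN outputs, and uses no eigenvalues, singular values or matrix square roots. For parity, we show that one coefficient of the perceptron would have to be both positive and negative. The same argument covers both Boolean cubes, with or without normalisation or bias.

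## I. Introduction

A basic question about any learning model is which functions it can express. For a QNN used as a binary classifier [1], a data state $x\in\mathbb C^N$ is joined to a readout qubit in the state $|0\rangle$, a $2N\times2N$ unitary $U$ is applied, and the Pauli observable $Z$ is measured on the readout qubit. Write $U(x,0)=(ax,bx)$, where $a$ and $b$ are the two $N\times N$ blocks in the left half of $U$. The output is

$$
f_U(x)=\langle x|\langle0|\,U^\dagger ZU\,|0\rangle|x\rangle=\|ax\|^2-\|bx\|^2. \tag{1}
$$

The prediction is class 1 when this number is positive. As in [2], every unitary is allowed.

Such models are known to be linear in the density matrix $xx^\dagger$ [3,4]. Mingard *et al.* [2] turned this observation into an equivalence with a specific real perceptron. They also proved that this perceptron cannot express $n$-bit parity for any $n\ge3$, extending a three-bit result of Pointing [5].

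Here we reprove both statements at full strength. Sections II and III give the ideas, and Section IV compares them with existing proofs. Appendix A credits the earlier work on which we draw. The complete proofs are in Appendices B and C, and rely on none of the cited papers.

## II. From QNNs to perceptrons and back

We arrange the $N^2$ features of [2] as a real matrix,

$$
(x\circledast x)_{jk}=\operatorname{Re}(x_j\bar x_k)+\operatorname{Im}(x_j\bar x_k).
$$

The *tensor product perceptron* (TPP) with weights $W\in\mathbb R^{N\times N}$ computes

$$
g_W(x)=W\cdot(x\circledast x), \tag{2}
$$

where the dot denotes the entrywise inner product. Both (1) and (2) are homogeneous of degree two, so we regard them as functions on all of $\mathbb C^N$.

The equivalence takes the following form (Theorem B.3):

> The outputs of QNNs are exactly the TPP functions that are bounded by 1 in absolute value on unit vectors.

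Thus every QNN is a TPP, and every TPP is a positive multiple of a QNN. The reason is that the two readout probabilities have sum $\|x\|^2$, and their difference is the output $h(x)$. They must therefore be $\frac12(\|x\|^2\pm h(x))$. Finding a QNN with output $h$ is the same as writing each of these two expressions as a sum of $N$ squares.

## III. Parity on Boolean data

For real inputs, $g_W(x)=x^{\mathsf T}Wx$. Fix all but the first two bits, and add up the four resulting outputs with alternating signs. Only the coefficient of $x_1x_2$ survives, whatever the fixed bits are.

Parity restricts to XOR for one choice of the fixed bits, which makes this coefficient negative. It restricts to the complement of XOR for another choice, which makes the coefficient positive. Both choices are available as soon as there is a third bit (Theorem C.2).

Amplitude encoding divides the input by its norm. Once this denominator is cleared, its only effect is to replace a bias $z$ by $z\|x\|^2$, which contains no $x_1x_2$ term.

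## IV. Comparing the proofs

**One reversible argument replaces two constructions.** In [2], the map from QNNs to TPPs is expanded in coordinates for $N=2$ and then extended to general $N$. The converse factors a matrix, takes a singular value decomposition of the factor, and inserts a matrix square root into a block unitary. A further expansion gives the kernel. Here both directions come from adding and subtracting two equations, and the kernel comes from one substitution.

**The spectral theorem is not needed.** The textbook route to the converse writes the output as $x^\dagger Ax$, and then diagonalises $A$ or takes the positive square roots of $(I\pm A)/2$ [6]. That route is also brief, but it rests on the spectral theorem. We replace that theorem by a few lines of completing the square. As a result, $U$ is obtained from $W$ by finitely many arithmetic operations and real square roots. Diagonalisation cannot be done in this way even for integer weights. For example, the symmetric matrix with rows $(0,1,0)$, $(1,0,1)$, $(0,1,1)$ has the irreducible characteristic polynomial $t^3-t^2-2t+1$.

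**Parity needs no case analysis.** The proof in [2] combines the rows of an $8\times9$ system of inequalities for the normalised cube $\{0,1\}^3$, and combines them again for the unnormalised cube. It then treats $\{-1,1\}^n$ separately for odd and even $n$. The later argument of Nagies *et al.* [7] computes first and second moments of both parity classes, and uses inputs of equal norm. One four-term identity handles all of these settings.

**Two details are corrected.** The general weight formula in Lemma E.3 of [2] should read $\operatorname{Re}A+\operatorname{Im}A$, as it does in the $N=2$ calculation there. The rescaling in the proof of Lemma E.4 can also be too small: it sends $A=7I$ to $\frac72I$, which no QNN realises. Theorem B.3 gives exactly the admissible scales. The statements of both lemmas are unaffected.

## V. Conclusions

The equivalence between QNNs and TPPs reduces to writing two non-negative forms as sums of squares. The obstruction to parity reduces to the sign of one coefficient. The tools are classical, and we claim no novelty for them individually. Our contribution is a complete proof of the two results with fewer prerequisites and fewer cases.

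## Appendix A: A short review of the closest earlier work

Schuld [4] shows that quantum models are linear in $xx^\dagger$, and Lemma B.1 is this fact in the real coordinates of [2]. Zając *et al.* [8] identify real-amplitude models with quadratic forms. Their converse lets the observable vary, whereas here it is fixed to be $Z$.

Realising a measurement by an ancilla and a unitary is Naimark's dilation. See [6,9] for constructions and [10] for an application of dilation to QNNs. Theorem B.3 proves the two-outcome case directly. The factorisation it uses is Lagrange's completion of squares, known in matrix form as the Cholesky decomposition.

Minsky and Papert [11] proved that a polynomial whose sign is $n$-bit parity has degree at least $n$. This already covers the unnormalised cubes. Our argument is a degree-two form of the proof by successive differences, as presented by Basu *et al.* [12]. Subtracting our two face identities gives the orthogonality relation used by Aspnes *et al.* [13]. What we add is that the same identity accommodates normalisation, a bias and the missing origin.

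## Appendix B: Proof that QNNs and perceptrons are equivalent

A *Hermitian form* is a function $x^\dagger Ax$ with $A=A^\dagger$. The form determines $A$ through its values at $e_j$, $e_j+e_k$ and $e_j+ie_k$. In particular, a matrix preserves norms exactly when its columns are orthonormal.

**Lemma B.1** (TPPs are the Hermitian forms). *The map $A\mapsto W=\operatorname{Re}A+\operatorname{Im}A$, taken entrywise, is a bijection from Hermitian to real $N\times N$ matrices, and $g_W(x)=x^\dagger Ax$.*

*Proof.* The Hermitian matrices are the matrices $S+iT$ with $S$ real symmetric and $T$ real antisymmetric. Every real matrix is uniquely such a sum $S+T$, which gives the bijection.

Write $A=S+iT$ and $xx^\dagger=S'+iT'$, so that $x\circledast x=S'+T'$. Symmetric matrices are orthogonal to antisymmetric ones, so

$$
g_W(x)=S\cdot S'+T\cdot T'=\operatorname{Re}\sum_{j,k}A_{jk}\bar x_jx_k=x^\dagger Ax.\qquad\square
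$$

**Lemma B.2** (Completing the square). *A function $p$ on $\mathbb C^N$ equals $\|ax\|^2$ for some $N\times N$ matrix $a$ if and only if it is a non-negative Hermitian form.*

*Proof.* Necessity is clear. For sufficiency, we show by induction that $p$ is a sum of $N$ squared moduli of linear forms, which are then the rows of $a$. The case $N=0$ is trivial. Put $x=(t,y)$ with $t\in\mathbb C$, so that

$$
p=\alpha|t|^2+2\operatorname{Re}\big(\bar t\,\ell(y)\big)+r(y),
$$

where $\alpha\ge0$, $\ell$ is linear and $r$ is a Hermitian form. If $\alpha=0$, non-negativity for all $t$ forces $\ell=0$, and induction applies to $p=r$. Otherwise

$$
p=\left|\frac{\alpha t+\ell(y)}{\sqrt\alpha}\right|^2+\left(r(y)-\frac{|\ell(y)|^2}{\alpha}\right).
$$

The bracket is a Hermitian form in $N-1$ variables. It is non-negative because it is the value of $p$ at $t=-\ell(y)/\alpha$, so induction applies to it. $\square$

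**Theorem B.3** (QNNs are the bounded TPPs). *A function $h:\mathbb C^N\to\mathbb R$ equals $f_U$ for some unitary $U$ if and only if $h=g_W$ for some $W$ and $|h(x)|\le\|x\|^2$ for all $x$.*

*Proof.* Orthonormal vectors extend to an orthonormal basis. Hence $a$ and $b$ form the left half of a unitary exactly when $\|ax\|^2+\|bx\|^2=\|x\|^2$ for all $x$. By (1), that unitary has output $h$ exactly when $\|ax\|^2-\|bx\|^2=h(x)$. Together, these two conditions are equivalent to

$$
\|ax\|^2=\frac{\|x\|^2+h(x)}2,\qquad \|bx\|^2=\frac{\|x\|^2-h(x)}2.
$$

By Lemma B.2, such $a$ and $b$ exist if and only if both right-hand sides are non-negative Hermitian forms. This says that $h$ is a Hermitian form with $|h(x)|\le\|x\|^2$. Lemma B.1 finishes the proof. $\square$

**Corollary B.4** (Lemmas E.3–E.5 of [2]).

1. *For every $U$ there is a unique $W$ with $f_U=g_W$.*
2. *For every $W$ and every positive $c\ge\max_{\|x\|=1}|g_W(x)|$, there is a $U$ with $g_W=cf_U$. No smaller positive $c$ works. The two models therefore give the same classifications on every set of states.*
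3. *The TPP has the QNN kernel: $(y\circledast y)\cdot(x\circledast x)=|y^\dagger x|^2$.*

*Proof.* Part 1 follows from the theorem, with uniqueness from Lemma B.1. For part 2, apply the theorem to $g_W/c$. For part 3, take $A=yy^\dagger$ in Lemma B.1. $\square$

By part 3 and the Cauchy–Schwarz inequality, $c=1+\sqrt{W\cdot W}$ is always an admissible scale.

## Appendix C: Amplitude encoding rules out parity for $n\ge3$

Encode the bits 0 and 1 as numbers $u$ and $v$, where $(u,v)$ is $(0,1)$ or $(-1,1)$. A TPP with bias $z\in\mathbb R$ gives the datapoint $x\in\{u,v\}^n$ the score

$$
g_W(x)-z\quad\text{(unnormalised)},\qquad g_W(x/\|x\|)-z\quad\text{(normalised)}.
$$

The origin is omitted from normalised data. Positive scores mean class 1 and negative scores mean class 0. Zero scores all go to one fixed class, which may be either. Padding $x$ with zeros to fill a qubit register only adds unused weights.

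**Lemma C.1** (Parallel faces see the same coefficient). *Let $q$ be a real polynomial of degree at most two in $x_1,\dots,x_n$, and let $\gamma$ be its coefficient of $x_1x_2$. For every $y\in\mathbb R^{n-2}$,*

$$
q(u,u,y)-q(u,v,y)-q(v,u,y)+q(v,v,y)=(v-u)^2\gamma. \tag{3}
$$

*Proof.* A monomial that lacks $x_1$ or lacks $x_2$ cancels from the left-hand side. The only other monomial is $x_1x_2$. $\square$

**Theorem C.2** (Parity is inexpressible; Theorem F.4 of [2]). *For $n\ge3$, no TPP with any bias expresses parity on $\{0,1\}^n$ or $\{-1,1\}^n$, whether or not the inputs are normalised. Hence no QNN expresses parity with either amplitude encoding.*

*Proof.* Suppose that a TPP does. Set $q(x)=x^{\mathsf T}Wx-z$ for unnormalised inputs, and $q(x)=x^{\mathsf T}Wx-z\|x\|^2$ for normalised inputs. Then $q$ has the sign of the score at every datapoint, and $q(0)=0$ if the origin has been omitted.

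Since $n\ge3$, there are strings $y\in\{u,v\}^{n-2}$ of both parities. For odd $y$, all four signed terms on the left of (3) are non-negative. For even $y$, all four are non-positive. In each case some term is non-zero, because the face contains datapoints of both classes, and these cannot all have score zero. Thus $\gamma>0$ and $\gamma<0$, a contradiction.

The statement for QNNs follows from Corollary B.4(1). $\square$

The bound on $n$ is sharp. On either two-bit cube, $x_1^2+x_2^2-3x_1x_2$ is positive exactly when the bits differ, and normalisation preserves its sign. So a TPP expresses XOR, and by Corollary B.4(2) a QNN does too.
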